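# Optimal Instruments for Estimating Conditional Average Partial Causal Effects from Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous causal effects are often wanted when outcomes cannot be linked to treatments and covariates. We ask how accurately the best possible instrument can recover the conditional average partial causal effect (CAPCE) from such data, and what is lost by excluding defiers. Consider an $s$-smooth CAPCE with $d$ covariates, a treatment sample of size $N_1$ and an outcome sample of size $N_2$. We prove that the smallest worst-case mean squared error attainable with $p$ independent monotone instruments is of order
$$N_1^{-2s/(2s+d)}+N_2^{-2s/(2s+\gamma_p)},\qquad \gamma_p=2(d+1)+\max\{1,(d+1)/p\}.$$
One monotone instrument can identify CAPCE. Each further one improves the rate in $N_2$ until $p=d+1$, and no instrument of any kind does better than that. We also determine how much a scalar instrument gains from defiers, and give the corresponding rates for a binary treatment.

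## 1 Introduction

Instrumental variable (IV) methods estimate the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounding. They remain usable when $X$ and $Y$ are recorded in different samples (Angrist and Krueger, 1992). For a continuous treatment, Kawakami, Kuroki and Tian (2024), henceforth KKT, describe heterogeneity across covariates $W$ by the CAPCE $\mathbb E[\partial_xY_x\mid w]$.

KKT's estimators have an unusual feature. They use one sample of $(X,W,Z)$ and another of $(Y,Z)$, with the instrument $Z$ independent of $W$. The effect modifiers are never seen together with the outcome. Any ability to tell subgroups apart must come from the way the first stage treats them differently.

This makes the choice of first stage a statistical problem. Suppose an agency offers doses according to covariates and a randomized code, while outcomes come from an anonymous survey that records only the code. What accuracy can the best offer rule achieve? Does it matter if the rule must be monotone, so that there are no defiers?

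In this paper, we answer both questions up to constant factors. When the treatment sample is large enough, the best mean squared error is of order $N_2^{-2s/(2s+\gamma)}$, with $\gamma$ as follows.

| Instrument | Best attainable $\gamma$ |
|---|---|
| One monotone instrument | $3d+3$ |
| $p\le d+1$ independent monotone instruments | $2d+2+(d+1)/p$ |
| Unrestricted | $2d+3$ |

For comparison, with linked records and a randomized treatment, the classical rate for the derivative of an $(s+1)$-smooth regression function has $\gamma=d+3$ (Stone, 1982). Each covariate thus counts once with linked records, at least twice without them, and at least three times if the instrument is also scalar and monotone. The usual order condition, $d+1$ instruments for a function of $d+1$ variables, is unnecessary for identification. It is exactly the condition under which monotonicity costs nothing in rate.

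We first construct identifying instruments. We then give an estimator and prove matching lower bounds over all first stages. Proofs are in the appendices.

## 2 Notation and Background

Let $X\in[0,1]$ and $W\in[0,1]^d$ with $d\ge1$. Write $D=d+1$ and $v=(x,w)$. Function norms refer to Lebesgue measure on the unit cube. Constants $c,C>0$ may depend on $s,d,p$ and on fixed constants named in a statement. They never depend on the sample sizes, the resolution $h$ or the parameter $\Lambda$ below. We abbreviate
$$\epsilon_\gamma(N)=N^{-2s/(2s+\gamma)}.$$

**Hölder ball.** Fix $s>0$ and let $\ell=\lceil s\rceil-1$. A function belongs to $\mathcal G_s$ if its partial derivatives of order at most $\ell$ are bounded by one, and those of order $\ell$ are $(s-\ell)$-Hölder with constant one.

**IV model with covariates.** We use KKT's structural causal model with their separability assumption:
$$
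\begin{gathered}
Y:=f_Y^1(X,W,u_Y)+f_Y^2(W,H,u_Y),\qquad X:=f_X(Z,W,H,u_X),\\
W:=f_W(H,u_W),\qquad Z:=f_Z(u_Z).
\end{gathered}
$$
The confounder $H$ and the four noise variables are mutually independent. The instrument takes values in any standard Borel space, and $W$ has density $\mathfrak p$. The CAPCE is $g(x,w)=\mathbb E[\partial_xY_x\mid W=w]$. We assume that $Y$ and $Y_0$ are integrable and that $\mathbb E[Y_x-Y_0\mid w]=\int_0^xg(t,w)\,dt$.

Put $S_z(x,w)=\mathbb P(X>x\mid Z=z,W=w)$. Separability and the independence of $u_Y$ from $(Z,X,W)$ give $\mathbb E[Y-Y_0\mid Z,X,W]=\int_0^Xg(x,W)\,dx$. Since $Z$ is independent of $(Y_0,W)$, we obtain KKT's integral equation in the form
$$\mathbb E[Y\mid Z=z]=\mathbb E[Y_0]+\int S_z(v)\,g(v)\,\mathfrak p(w)\,dv.\tag{1}$$

**Designs and risk.** A *design* is a pair $\mathsf S=(\mathbb P_Z,S)$. Let $\mathcal M(\mathsf S)$ be the set of models with this design in which $g\in\mathcal G_s$, $1/2\le\mathfrak p\le2$ and $\mathbb E[Y^2\mid Z]\le2$. We observe independent i.i.d. samples $\mathcal D^{(1)}$ of $(X,W,Z)$ and $\mathcal D^{(2)}$ of $(Y,Z)$, of sizes $N_1$ and $N_2$. Define
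$$\mathcal R(\mathsf S)=\inf_{\hat g}\ \sup_{\mathcal M(\mathsf S)}\mathbb E\|\hat g-g\|_2^2,$$
where the estimator may depend on $\mathsf S$.

**Monotonicity.** A design is *$p$-monotone* if $Z\in\mathbb R^p$ has independent coordinates and $S_z(v)$ is nondecreasing in each of them. The monotonicity requirement holds whenever no instrument has defiers (Imbens and Angrist, 1994; Mogstad et al., 2021; Goff, 2020). Independence prevents $Z$ from being supported on mutually incomparable points, where monotonicity would say nothing.

For scalar $Z$, the *length* of a design is
$$\sup_{z_1<z_2<\cdots<z_n}\ \sum_i\|S_{z_{i+1}}-S_{z_i}\|_1 .$$
It measures the total up-and-down movement of the treatment distribution. A monotone scalar design has length at most one, so length above one requires defiers.

**Related work.** KKT extend the integral equation of Wong (2022) to covariates and state an $o_p(N^{-1/4})$ rate for their sieve estimator in a weak norm. Minimax theory for nonparametric IV takes the first stage as given and postulates its degree of ill-posedness (Chen and Reiss, 2011; Meunier et al., 2024). Shen et al. (2025) extend that theory to covariates observed with the outcome. Schur et al. (2026) study unpaired data in linear models. McCartan and Kuriwaki (2025) recover the means of finitely many groups from aggregates. Chetverikov and Wilhelm (2017) show that monotonicity helps when it is also imposed on the structural function. To our knowledge, the optimal rate over first stages and its dependence on monotonicity have not been determined.

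We borrow several tools:

- digit interleaving (Morton, 1966) and Hadamard weighing designs (Hotelling, 1944);
- Radon inversion, as used for random coefficients by Hoderlein et al. (2010) and, closest to our use, for treatment selection by Gautier and Hoderlein (2011);
- hypercube priors (Assouad, 1983), combined with a Gaussian analogue of the covering bound of Yang and Barron (1999).

The doubling of dimension has a parallel in local privacy (Duchi et al., 2018).

## 3 Identification of CAPCE

Equation (1) need not have a unique solution, even under the assumptions of KKT's Theorem 3.1. Let $Z$ and $W$ be independent and uniform. Given both, let $X$ have density proportional to $e^{Zx}$ on $[0,1]$. This first stage is relevant, has a bounded density and is complete for each $w$. The two models
$$Y:=\pm(W_1-\tfrac12)X+u_Y$$
give the same laws to both samples, but have opposite CAPCEs. The uniqueness claim of that theorem therefore needs a further condition. We use only (1), and prove uniqueness for the following designs.

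**Definition 1 (Offer design).** A known rule offers the dose $F(z,w)\in[0,1]$. The design is an *offer design* if, for $x<1$,
$$S_z(v)=a(v)+\pi(v)\,\mathbb 1\{F(z,w)>x\},\qquad 0<\pi_0\le\pi\le1,$$
for measurable $a$ and $\pi$, which may be unknown.

For example, each unit may take the dose nearest to the offer within its own interval $[\underline X,\overline X]$, determined by $(W,H,u_X)$. Then $\pi(v)=\mathbb P(\underline X\le x<\overline X\mid w)$. This allows confounded noncompliance. Full compliance corresponds to $a=0$ and $\pi=1$.

**Assumption 3.1 (Contrasts at dyadic resolution $h$ with variance $V$).**

1. There are sets $\mathcal Z^0$ and $\mathcal Z^1$, each of probability at least $1/C_0$, on which everyone is offered $0$ and $1$, respectively.
2. For every dyadic cube $Q\subset[0,1]^D$ of side $h$, there are a function $q_Q$ and a probability density $\psi_Q\le C_0h^{-D}$ vanishing outside $Q$ such that
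$$\mathbb E\,q_Q(Z)=0,\qquad \mathbb E\,q_Q(Z)^2\le V,\qquad \mathbb E\big[q_Q(Z)\mathbb 1\{F(Z,w)>x\}\big]=\psi_Q(v)\quad\text{a.e.}$$

**Interleaved design.** Fix $1\le p\le D$. Define $T:[0,1)^D\to[0,1]^p$ through binary expansions, taking those that do not end in all ones. For each $k\ge1$:

1. Concatenate the $k$th groups of $p$ digits of $x,w_1,\dots,w_d$, in that order.
2. Cut the resulting word into $p$ consecutive pieces of $D$ digits.
3. Make piece $l$ the $k$th group of $D$ digits of $T_l$.

Because $p\le D$, all digits of $x$ go to $T_1$, in their original order. Hence $T_1$ is nondecreasing in $x$, and $T_2,\dots,T_p$ depend only on $w$. Offer
$$F(z,w)=\operatorname{Leb}\Big\{x\in[0,1):\ T_1(x,w)\le z_1+\sum_{l=2}^pT_l(w)z_l\Big\},\tag{2}$$
and let $Z_1,\dots,Z_p$ be independent with density $(2p)^{-1}(1+|z|)^{-1-1/p}$. Since $T_l\ge0$, every offer design with this rule is $p$-monotone. Replacing each instrument by its distribution function gives an equivalent design with uniform instruments.

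**Theorem 3.1 (Identification of CAPCE).** *The interleaved design satisfies Assumption 3.1 at every resolution $h=2^{-pk}$, with $C_0$ depending only on $p$ and*
$$V=Ch^{-2D-D/p}.$$
*Suppose $g$ is continuous, $1/2\le\mathfrak p\le2$ and $\mathbb EY^2<\infty$. Then, as these cubes $Q$ shrink to $v$,*
$$g(v)=\lim\frac{\mathbb E[q_Q(Z)Y]}{\mathbb E[q_Q(Z)X]}.$$

**Remark.** With $p=1$, a single instrument without defiers identifies a function of $d+1$ variables as a limit of Wald ratios. Knowledge of the offer rule replaces the missing link between $Y$ and $W$.

## 4 Estimation of CAPCE

### 4.1 Local Sieve CAPCE Estimator

Consider an offer design satisfying Assumption 3.1. Let $m\ge1$ be the smallest power of two with $m\ge4D\ell^2$, and suppose $mh\le1$. Partition $[0,1]^D$ into dyadic blocks $B$ of side $mh$. Let $\phi_B(v)$ be the vector of monomials of degree at most $\ell$ in $(v-v_B)/(mh)$, where $v_B$ is the lower corner of $B$. Put
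$$e^i(z)=\frac{\mathbb 1\{z\in\mathcal Z^i\}}{\mathbb P(Z\in\mathcal Z^i)}\quad(i=0,1),\qquad q_*=e^1-e^0.$$

**Stage 1.** For each cube $Q\subset B$, compute
$$\hat c_Q=\frac1{N_2}\sum_{\mathcal D^{(2)}}q_Q(z_i)y_i,\qquad
\hat{\mathbf d}_Q=\frac1{N_1}\sum_{\mathcal D^{(1)}}q_*(z_i)\int_0^{x_i}\psi_Q(x,w_i)\phi_B(x,w_i)\,dx .$$

**Stage 2.** Let $\hat\beta_B$ minimize $\sum_{Q\subset B}(\hat c_Q-\hat{\mathbf d}_Q^\top\beta)^2$ over $\|\beta\|_\infty\le1$. Set $\hat g=\hat\beta_B^\top\phi_B$ on $B$.

**Property of the estimator.** The estimator does not use $a$, $\pi$ or $\mathfrak p$, and needs no smoothness of these functions.

**Theorem 4.1 (Rate of Convergence).** *Under Assumption 3.1, uniformly over $\mathcal M(\mathsf S)$,*
$$\mathbb E\|\hat g-g\|_2^2\le C\Big(h^{2s}+\frac1{N_1h^d}+\frac V{N_2}\Big).$$

### 4.2 Lower Bounds for Arbitrary Designs

The lower bounds depend on how well a few treatment distributions can represent all those that the instrument induces.

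**Definition 2.** Let $\Lambda\ge1$. A design is *$(p,\Lambda)$-regular* if, for every $n\ge1$, there are functions $S^1,\dots,S^n:[0,1]^D\to[0,1]$ with
$$\mathbb E\min_{i\le n}\|S_Z-S^i\|_1\le\Lambda n^{-1/p}.$$

**Lemma 4.1.** *A $p$-monotone design is $(p,2p)$-regular. A scalar design of length at most $\Lambda$ is $(1,\Lambda)$-regular.*

**Theorem 4.2 (Lower Bounds).**

*(a) Every design satisfies $\mathcal R(\mathsf S)\ge c\,\epsilon_d(N_1)$.*

*(b) Every design satisfies $\mathcal R(\mathsf S)\ge c\,\epsilon_{2d+3}(N_2)$.*

*(c) Every $(p,\Lambda)$-regular design satisfies $\mathcal R(\mathsf S)\ge c\,\epsilon_{2D+D/p}(\Lambda N_2)$.*

*The constants do not depend on the design. Parts (b) and (c) hold even if there is no confounding, the law of $(X,W,Z)$ is known, and the outcome noise is known to be additive and standard normal.*

These bounds allow the estimator to use the whole distribution of $Y$ given $Z$, and not only its mean. The next result shows that the lack of smoothness in (2) cannot be avoided.

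**Theorem 4.3 (Smooth First Stages).** *Let $Z\in[0,1]^p$ have any law. Suppose that $\mathbb E[X\mid Z=z,W=w]$ has continuous partial derivatives in $z$ up to order $r\ge1$, all bounded by $L$. Then*
$$\mathcal R(\mathsf S)\ge c\,\epsilon_{2d+2rd/p}(N_2).$$
*If such a bound holds for every $r$, no polynomial rate is attainable, however large $p$ is.*

### 4.3 Optimal Designs

**Theorem 4.4 (Optimal Rates).** *Let $\gamma_p=2D+\max\{1,D/p\}$. Uniformly in $N_1,N_2\ge1$ and $\Lambda\ge1$,*
$$
\begin{aligned}
\text{(a)}&\quad\inf_{\mathsf S\ p\text{-monotone}}\mathcal R(\mathsf S)\asymp\epsilon_d(N_1)+\epsilon_{\gamma_p}(N_2),\\
\text{(b)}&\quad\inf_{\text{all }\mathsf S}\mathcal R(\mathsf S)\asymp\epsilon_d(N_1)+\epsilon_{2d+3}(N_2),\\
\text{(c)}&\quad\inf_{\mathsf S\text{ scalar, length}\,\le\Lambda}\mathcal R(\mathsf S)\asymp\epsilon_d(N_1)+\epsilon_{2d+3}(N_2)+\epsilon_{3d+3}(\Lambda N_2).
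\end{aligned}
$$
*The rates are attained by offer designs with unknown $a$ and $\pi$. In (a) and (b), one design works for all $s$, $N_1$ and $N_2$.*

Part (c) gives the value of defiers. Allowing the treatment to move up and down a total distance $\Lambda$ acts like multiplying the outcome sample size by $\Lambda$. The gain stops at $\Lambda\asymp N_2^{d/(2s+2d+3)}$, where the unrestricted optimum is reached.

The saturation at $p=d+1$ is specific to a continuous treatment. For $X\in\{0,1\}$, let $g(w)=\mathbb E[Y_1-Y_0\mid w]$ and $S_z(w)=\mathbb P(X=1\mid z,w)$, and define the risk on $[0,1]^d$ in the same way.

**Theorem 4.5 (Binary Treatment).** *The optimal risk over $p$-monotone designs is of order $\epsilon_d(N_1)+\epsilon_{2d+d/p}(N_2)$ for every $p\ge1$. Over all designs, it is of order $\epsilon_d(N_1)+\epsilon_{2d}(N_2)$.*

## 5 Examples

**Staggered rollout.** For $p=d=1$, the map $T$ alternates the digits of $x$ and $w$. Read the instrument as a randomized rollout stage. The design raises the lower half of the covariate range to dose $1/2$, then the upper half. It next raises the lower half to dose $1$, then the upper half. Each of these four steps is subdivided in the same way. No monotone rollout has a better rate.

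**Enough instruments.** For $p=d+1$, the map $T$ is the identity. The offer is then $z_1+\sum_{l=1}^d w_lz_{l+1}$, clipped to $[0,1]$. With the instrument law of Section 3, this simple rule is rate-optimal among all designs.

**Sample sizes.** Take $s=1$, $d=2$ and $N_1\ge N_2$. The best squared errors with one, two and three monotone instruments are of order $N_2^{-2/11}$, $N_2^{-4/19}$ and $N_2^{-2/9}$.

In general, when $N_1=N_2=N$, a uniform root mean squared error of $o(N^{-1/4})$ is attainable with some design exactly when $s>d+3/2$. With one monotone instrument, it is attainable exactly when $s>3(d+1)/2$.

## 6 Conclusion

We determined the best rate at which any instrument can recover CAPCE when outcomes are not linked to covariates. Unlinking doubles the contribution of the covariate dimension. Monotonicity adds a further polynomial cost unless there are at least $d+1$ instruments.

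Our optimal designs allow the treatment to have atoms. The lower bounds also cover first stages with uniformly bounded densities, but we have not determined the optimum within that smaller class. Our choice of resolution also requires knowledge of $s$.

## A Proof of Theorem 3.1

Write $z=(z_1,z')$ and $t=(t_1,t')$, and let $\mathcal H_z=\{t:t_1-t'\cdot z'\le z_1\}$. For $p=1$, omit $z'$ and all integrals over it.

The set in (2) is an initial interval. For each $(z,w)$, we therefore have
$$\mathbb 1\{F(z,w)>x\}=\mathbb 1\{T(v)\in\mathcal H_z\}\tag{3}$$
for all but at most one $x$. Assumption 3.1(1) holds with $\mathcal Z^0=\{z_1<0,\ z'\le0\}$ and $\mathcal Z^1=\{z_1>1,\ z'\ge0\}$.

**Matching cubes.** The map $T$ rearranges independent fair digits, so it preserves Lebesgue measure. It matches each dyadic cube $Q$ of side $h=2^{-pk}$ with a dyadic cube $Q'\subset[0,1]^p$ of side $\eta=2^{-Dk}$. If $T(v)$ is interior to $Q'$, then $v\in Q$. Note that $\eta^p=h^D$.

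Fix a probability density $\chi_0\in C_c^\infty((0,1)^p)$. Let $\chi(t)=\eta^{-p}\chi_0((t-t_0)/\eta)$, where $t_0$ is the lower corner of $Q'$. Then $\psi_Q=\chi\circ T$ is a probability density that vanishes outside $Q$ and is bounded by $Ch^{-D}$.

**Inversion.** Let $\hat\chi(\xi)=\int\chi(t)e^{-i\xi\cdot t}dt$. In the Fourier inversion formula, substitute $\xi=\tau(1,-z')$, so that $d\xi=|\tau|^{p-1}d\tau\,dz'$. This gives
$$\chi(t)=\int\Psi(t_1-t'\cdot z',z')\,dz',\qquad
\Psi(y,z')=(2\pi)^{-p}\int|\tau|^{p-1}\hat\chi(\tau,-\tau z')e^{i\tau y}\,d\tau .$$
The function $\Psi$ is real, and $\int\sup_y|\Psi(y,z')|\,dz'\le\|\hat\chi\|_1<\infty$.

Let $f$ be the density of $Z$, and put $R=R(z')=1+|z'|_1$. Define
$$q_0(z)=-\frac{\partial_y\Psi(z_1,z')}{f(z)}\,\mathbb 1\{|z_1|\le R\}.$$
Where $|z_1|\le R$, we have $f(z)\ge cR^{-(p+1)}$. Also $|\xi|_1=|\tau|R$. Plancherel's theorem in $y$ yields
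$$
\begin{aligned}
\mathbb E\,q_0(Z)^2&\le C\iint R^{p+1}|\tau|^{2p}|\hat\chi(\tau,-\tau z')|^2\,d\tau\,dz'\\
&=C\int|\xi|_1^{p+1}|\hat\chi(\xi)|^2\,d\xi=C'\eta^{-2p-1}.
\end{aligned}
$$

For $t\in[0,1]^p$, we have $|t_1-t'\cdot z'|\le R$. Integrating first in $z_1$ gives
$$\mathbb E\big[q_0(Z)\mathbb 1\{t\in\mathcal H_Z\}\big]=\chi(t)-\kappa,\qquad \kappa=\int\Psi(R(z'),z')\,dz'.$$
Taking $t=0$, where $\chi$ vanishes, shows that $\kappa^2\le\mathbb E\,q_0^2$. With $e^0,e^1$ as in Section 4.1, set
$$q_Q=q_0+\kappa e^1-(\mathbb E\,q_0+\kappa)e^0 .$$
Then $\mathbb E\,q_Q=0$ and $\mathbb E\,q_Q^2\le C\eta^{-2p-1}=Ch^{-2D-D/p}$. Moreover, $\mathbb E[q_Q(Z)\mathbb 1\{t\in\mathcal H_Z\}]=\chi(t)$ for all $t\in[0,1]^p$. By (3) and Fubini's theorem, Assumption 3.1(2) follows.

**Identification.** Put $\nu=\pi\mathfrak p\in[\pi_0/2,2]$. Equation (1) and the identity $X=\int_0^1\mathbb 1\{X>x\}dx$ give
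$$\mathbb E[q_Q(Z)Y]=\int\psi_Q\,g\,\nu,\qquad \mathbb E[q_Q(Z)X]=\int\psi_Q\,\nu>0.\tag{4}$$
Their ratio is a weighted average of $g$ over $Q$. Continuity of $g$ completes the proof. ∎

## B Proof of Theorem 4.1

Fix a block $B$. Stack $\hat c_Q$ and $\hat{\mathbf d}_Q^\top$ over its $m^D$ cubes into $\hat{\mathbf c}$ and $\hat{\mathbf D}$. Denote their means by $\mathbf c$ and $\mathbf D$.

**Stage 1 errors.** As in (4), $c_Q=\int\psi_Qg\nu$. Since $\mathbb E\,q_*=0$ and $\mathbb E[q_*(Z)\mathbb 1\{F(Z,w)>x\}]=1$, we also have $\mathbf d_Q=\int\psi_Q\phi_B\nu$.

The variance of $\hat c_Q$ is at most $2V/N_2$. Each summand of $\hat{\mathbf d}_Q$ is bounded by $Ch^{1-D}=Ch^{-d}$ and is nonzero with probability at most $2h^d$. Hence
$$\mathbb E|\hat{\mathbf c}-\mathbf c|^2\le CV/N_2,\qquad \mathbb E\|\hat{\mathbf D}-\mathbf D\|_F^2\le C/(N_1h^d).\tag{5}$$

**Stability.** Let $P=\beta^\top\phi_B$. Markov's polynomial inequality bounds each first partial derivative of $P$ on $B$ by $2\ell^2\sup_B|P|/(mh)$. By the choice of $m$, the oscillation of $P$ on any cube $Q$ is at most $\frac12\sup_B|P|$.

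On a cube whose closure contains a maximizer of $|P|$, the polynomial therefore has constant sign and magnitude at least $\frac12\sup_B|P|$. Since $\int\psi_Q\nu\ge\pi_0/2$,
$$\sup_B|\beta^\top\phi_B|\le(4/\pi_0)\,|\mathbf D\beta|.\tag{6}$$

**Stage 2 error.** Let $\beta^*$ be the coefficient vector of the Taylor polynomial of $g$ at $v_B$. Then $\|\beta^*\|_\infty\le1$ and $\sup_B|g-\beta^{*\top}\phi_B|\le Ch^s$. It follows that $|\mathbf c-\mathbf D\beta^*|\le Ch^s$.

The definition of $\hat\beta_B$ gives $|\hat{\mathbf D}(\hat\beta_B-\beta^*)|\le2|\hat{\mathbf c}-\hat{\mathbf D}\beta^*|$. Both coefficient vectors are bounded, so
$$|\mathbf D(\hat\beta_B-\beta^*)|\le C\big(h^s+|\hat{\mathbf c}-\mathbf c|+\|\hat{\mathbf D}-\mathbf D\|_F\big).$$
By (5) and (6), $\mathbb E\sup_B|\hat g-g|^2$ satisfies the stated bound. Multiplying by the volume of $B$ and summing over blocks proves the theorem. ∎

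## C Lemmas for the Lower Bounds

### C.1 Proof of Lemma 4.1

For a $p$-monotone design, write each $Z_l$ as a nondecreasing function of a uniform variable $U_l$, with the $U_l$ independent. Let $u=\lfloor n^{1/p}\rfloor$, and cut the range of $U$ into $u^p$ equal half-open cubes. These form at most $pu^{p-1}$ chains in the direction $(1,\dots,1)$.

Along a chain, every point of a later cube dominates every point of an earlier one. For fixed $v$, the oscillations of $S_Z(v)$ on the cubes of one chain therefore sum to at most one. The average oscillation over all cubes is at most $p/u\le2pn^{-1/p}$. Take the $S^i$ at the cube centres and integrate over $v$.

For a scalar design, let $\sigma(z)\in[0,\Lambda]$ be the length accumulated up to $z$. Then $\|S_z-S_{z'}\|_1\le|\sigma(z)-\sigma(z')|$. Cut $[0,\Lambda]$ into $n$ equal intervals, and choose one instrument value from each nonempty preimage. ∎

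### C.2 An information bound

**Lemma C.1.** *Suppose the data $\mathcal D$ have laws $P_\theta$, $\theta\in\{-1,1\}^M$, with*
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le(\theta-\theta')^\top A(\theta-\theta')$$
*for a positive semidefinite matrix $A$ satisfying $\log\det(\mathbf I+A)\le M/20$. Let $b_1,\dots,b_M$ be orthogonal functions of equal norm, and let $f_\theta=\sum_j\theta_jb_j$. Then every estimator satisfies*
$$\max_\theta\mathbb E_\theta\|\hat f-f_\theta\|_2^2\ge\tfrac34M\|b_1\|_2^2 .$$

*Proof.* Draw $\theta$ uniformly. Let $\Xi=A^{1/2}\theta+\zeta$, where $\zeta$ is standard normal and independent of $(\theta,\mathcal D)$. The Gaussian maximum entropy bound gives $I(\theta;\Xi)\le\frac12\log\det(\mathbf I+A)$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $\Xi$. Convexity of the divergence gives
$$
\begin{aligned}
I(\theta;\mathcal D\mid\Xi)&\le\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\le2\,\mathbb E\big|A^{1/2}\theta-\mathbb E[A^{1/2}\theta\mid\Xi]\big|^2\\
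&\le2\operatorname{tr}\{A(\mathbf I+A)^{-1}\}\le2\log\det(\mathbf I+A).
\end{aligned}
$$
The third inequality compares the conditional mean with the best linear predictor. Hence
$$I(\theta;\mathcal D)\le I(\theta;\Xi)+I(\theta;\mathcal D\mid\Xi)\le M/8.$$

Pinsker's inequality gives $\mathbb E\big[\mathbb E[\theta_j\mid\mathcal D]^2\big]\le2I(\theta_j;\mathcal D)$. Independence of the coordinates gives $\sum_jI(\theta_j;\mathcal D)\le I(\theta;\mathcal D)$. Thus $\sum_j\mathbb E\operatorname{Var}(\theta_j\mid\mathcal D)\ge3M/4$. Projecting $\hat f$ onto the $b_j$ proves the claim. ∎

**Lemma C.2.** *Let $A=\mathbb E[\mathbf a\mathbf a^\top]$ with $\mathbb E|\mathbf a|^2\le J$, and let $\alpha>0$. Suppose that for each $n\ge1$, some subspace $E_n$ of dimension at most $n$ satisfies $\mathbb E\operatorname{dist}(\mathbf a,E_n)^2\le Jn^{-\alpha}$. Then*
$$\log\det(\mathbf I+A)\le C_\alpha J^{1/(1+\alpha)}.$$

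*Proof.* By the variational principle, the decreasingly ordered eigenvalues satisfy $\sum_{j>n}\lambda_j\le Jn^{-\alpha}$. Taking $n=\lfloor j/2\rfloor$ for $j\ge2$, and using $\lambda_1\le J$, gives $\lambda_j\le C_\alpha Jj^{-1-\alpha}$. The log-determinant is therefore at most $\int_0^\infty\log(1+C_\alpha Jt^{-1-\alpha})\,dt$. This integral is a finite multiple of $J^{1/(1+\alpha)}$. ∎

We also use the inequalities $\log\det(\mathbf I+A)\le\operatorname{tr}A$ and
$$\log\det\Big(\mathbf I+\sum_kA_k\Big)\le\sum_k\log\det(\mathbf I+A_k)$$
for positive semidefinite matrices.

## D Proofs of Theorems 4.2 and 4.3

In all submodels below, $H$ is constant and $X$ is generated from the given design by a quantile transform of $u_X$. The number $1/h$ is an integer. We use the standard fact that $c_1h^s$ times a signed sum of disjoint $h$-rescalings of a fixed smooth bump belongs to $\mathcal G_s$ when $c_1$ is small.

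### D.1 Theorem 4.2(b) and (c)

Let $W$ be uniform. Fix a nonzero $K\in C_c^\infty((0,1)^D)$ with $|K|\le1$ and $|\partial_xK|\le1$. Let $K_j$ be its rescaling to the grid cube $Q_j$, for $j\le M=h^{-D}$. Put
$$G_\theta=\delta\sum_j\theta_jK_j,\qquad \delta=c_1h^{s+1}\le1,\qquad Y:=G_\theta(X,W)+u_Y,\quad u_Y\sim N(0,1).$$
These models belong to $\mathcal M(\mathsf S)$, and the law of $\mathcal D^{(1)}$ does not depend on $\theta$. Their CAPCEs are $\sum_j\theta_jb_j$, where the $b_j=\delta\,\partial_xK_j$ are orthogonal and $M\|b_1\|_2^2=ch^{2s}$. By Lemma C.1, it remains to find $h$ for which the log-determinant condition holds.

**Divergence.** With $\varphi$ the standard normal density, the density of $Y$ given $Z=z$ is
$$p_\theta(y\mid z)=\varphi(y)\,\mathbb E\big[e^{yG_\theta-G_\theta^2/2}\mid Z=z\big]\ge\varphi(y)e^{-|y|-1/2}.$$
By Cauchy's estimate on $|t|=2$, the coefficient of $t^k$ in $e^{yt-t^2/2}$ has magnitude at most $2^{-k}e^{2|y|+2}$. Let $\Delta_k(z)=\mathbb E[G_\theta^k-G_{\theta'}^k\mid Z=z]$. The Cauchy–Schwarz inequality gives
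$$\int\frac{(p_\theta-p_{\theta'})^2}{p_{\theta'}}\,dy\le C\sum_{k\ge1}2^{-k}\Delta_k(z)^2 .$$

Define $a_j^{(k)}(z)=\mathbb E[K_j(X,W)^k\mid Z=z]$. The bumps have disjoint supports. Hence $\Delta_k=0$ for even $k$, and $\Delta_k=\delta^k(\theta-\theta')^\top\mathbf a^{(k)}$ for odd $k$. Since $\mathrm{KL}\le\chi^2$, the divergence condition of Lemma C.1 holds with
$$A=\sum_{k\ge1}A_k,\qquad A_k=CN_2\delta^2\,2^{-k}\,\mathbb E\big[\mathbf a^{(k)}(Z)\mathbf a^{(k)}(Z)^\top\big].$$

**Part (b).** We have $|a_j^{(k)}(z)|\le\mathbb P((X,W)\in Q_j\mid Z=z)$. These probabilities sum to at most one. Each is at most $h^d$, because $W$ is independent of $Z$. Thus $|\mathbf a^{(k)}|^2\le h^d$ and
$$\operatorname{tr}A\le CN_2h^{2s+2+d}.$$
This is at most $M/20$ when $N_2h^{2s+2d+3}\le c$. Choosing $h\asymp N_2^{-1/(2s+2d+3)}$ proves (b).

**Part (c).** Define the linear map $L_kf=\big(\int\partial_x(K_j^k)\,f\,dv\big)_{j\le M}$. Then $\mathbf a^{(k)}(z)=L_kS_z$. For $|f|\le1$,
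$$|L_kf|^2\le k^2h^{-2}\sum_j\Big(\int_{Q_j}|f|\Big)^2\le k^2h^{D-2}\|f\|_1 .\tag{7}$$
Take $E_n=\operatorname{span}\{L_kS^1,\dots,L_kS^n\}$, with the $S^i$ from Definition 2. By (7), Lemma C.2 applies to $A_k$ with $\alpha=1/p$ and
$$J=C\,2^{-k}k^2\Lambda N_2h^{2s+D}.$$
Summing over $k$ gives
$$\log\det(\mathbf I+A)\le C\big(\Lambda N_2h^{2s+D}\big)^{p/(p+1)}.$$
This is at most $h^{-D}/20$ when $\Lambda N_2h^{2s+2D+D/p}\le c$. Choosing $h\asymp(\Lambda N_2)^{-1/(2s+2D+D/p)}$ proves (c). ∎

### D.2 Theorem 4.2(a)

Here and in D.3, we use a different outcome model. Given $|G|\le1/6$, generate $Y$ as the $u_Y$-quantile of the density
$$\tfrac12\{1+3G(X,W)y\},\qquad y\in[-1,1],$$
with $u_Y$ uniform. This density has mean $G$, and its quantiles are smooth in $G$ with bounded derivative. The model is therefore separable and has CAPCE $\partial_xG$.

Given $Z=z$, the outcome has density $\frac12\{1+3\mu(z)y\}$, where $\mu(z)=\mathbb E[G\mid Z=z]$. Two such densities have divergence at most $6(\mu-\mu')^2$.

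Fix a nonzero $K\in C_c^\infty((0,1)^d)$ with $|K|\le1$ and $\int K=0$. Let $K_j$ be its $M=h^{-d}$ rescalings. Set
$$\mathfrak p_\theta=1+c_1h^s\sum_j\theta_jK_j,\qquad G_\theta(x,w)=c_2x/\mathfrak p_\theta(w).$$
For small $c_1$ and $c_2$, these models belong to $\mathcal M(\mathsf S)$. Their CAPCEs are $g_\theta=c_2/\mathfrak p_\theta$. Since $g_\theta\mathfrak p_\theta=c_2$, neither $\mu$ nor the law of $\mathcal D^{(2)}$ depends on $\theta$.

The divergence between the laws of $\mathcal D^{(1)}$ is at most $2N_1\|\mathfrak p_\theta-\mathfrak p_{\theta'}\|_2^2$. We may therefore take $A=CN_1h^{2s+d}\mathbf I$. For a suitable $h\asymp N_1^{-1/(2s+d)}$, Lemma C.1 shows that estimating $\mathfrak p_\theta$ incurs risk at least $ch^{2s}$.

Finally, clip any $\hat g$ to $[c_2/2,2c_2]$. Then $|c_2/\hat g-\mathfrak p_\theta|\le(4/c_2)|\hat g-g_\theta|$, which transfers the bound to CAPCE. ∎

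### D.3 Theorem 4.3

Let $W$ be uniform. Use the outcome model and bumps of D.2, with $G_\theta=c_1h^sx\sum_j\theta_jK_j(w)$. Then
$$\mu_\theta(z)=c_1h^s\theta^\top\mathbf a(z),\qquad a_j(z)=\int K_j(w)\,\mathbb E[X\mid z,w]\,dw .$$
We may take $A=CN_2h^{2s}\mathbb E[\mathbf a(Z)\mathbf a(Z)^\top]$.

The vector $\mathbf a$ and its derivatives up to order $r$ have Euclidean norm at most $Ch^{d/2}$. Cut $[0,1]^p$ into $u^p$ equal cubes and take a Taylor expansion on each. This places every $\mathbf a(z)$ within $Ch^{d/2}u^{-r}$ of one subspace of dimension at most $Cu^p$.

Lemma C.2 therefore applies with $\alpha=2r/p$ and $J=CN_2h^{2s+d}$. The log-determinant is at most $h^{-d}/20$ when $N_2h^{2s+2d+2rd/p}\le c$. Lemma C.1 gives the result. ∎

## E Proofs of Theorems 4.4 and 4.5

### E.1 Theorem 4.4

All lower bounds follow from Theorem 4.2 and Lemma 4.1.

**Upper bounds in (a) and (b).** For (a), use the interleaved design with $\min\{p,D\}$ instruments and ignore any others. Theorem 3.1 gives $V=Ch^{-\gamma_p}$. Apply Theorem 4.1 with an admissible resolution
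$$h\asymp\max\{N_1^{-1/(2s+d)},\,N_2^{-1/(2s+\gamma_p)}\}.$$
Such a resolution exists because the admissible values form a geometric sequence. For (b), take $p=D$.

**Upper bound in (c).** Fix a dyadic $h$. Let $b$ be the largest power of two with $b\le\min\{(\Lambda+1)/2,h^{-d}\}$. Divide the $h^{-d}$ covariate cubes into ordered groups $\Gamma$ of size $b$.

List the rows of the Sylvester–Hadamard matrix of order $b$ together with their negatives, placing $-\mathbf 1$ first and $\mathbf 1$ last. These $2b$ sign vectors $\sigma$ satisfy
$$\sum_\sigma\sigma_j=0,\qquad\sum_\sigma\sigma_j\sigma_{j'}=2b\,\mathbb 1\{j=j'\}.$$

The instrument values are the triples $(i,\Gamma,\sigma)$ with $1\le i\le1/h$, in lexicographic order. At such a value:

- groups before $\Gamma$ are offered $ih$;
- groups after $\Gamma$ are offered $(i-1)h$;
- the $j$th cube of $\Gamma$ is offered $ih$ if $\sigma_j=1$, and $(i-1)h$ otherwise.

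Give each of these $2h^{-D}$ values probability $h^D/4$. Add an initial value offering $0$ and a final value offering $1$, each with probability $1/4$. For each $i$, a unit's offer changes by $h$ at most $2b-1$ times. The length is therefore at most $2b-1\le\Lambda$.

Let $Q$ be the product of $[(i-1)h,ih)$ and the $j$th cube of $\Gamma$. Define $q_Q=4h^{-2D}\sigma_j/b$ at the values $(i,\Gamma,\sigma)$, and zero elsewhere.

As $\sigma$ varies, $\mathbb 1\{F>x\}$ equals $(1+\sigma_{j'})/2$ when $x\in[(i-1)h,ih)$ and $w$ lies in the $j'$th cube of $\Gamma$. At all other points it is constant. The two sign identities then give Assumption 3.1, with $\psi_Q=h^{-D}\mathbb 1_Q$ and
$$V=8h^{-3D}/b\le C\big(h^{-3d-3}/\Lambda+h^{-2d-3}\big).$$
Apply Theorem 4.1 with $h$ of the order of the largest of
$$N_1^{-1/(2s+d)},\qquad N_2^{-1/(2s+2d+3)},\qquad(\Lambda N_2)^{-1/(2s+3d+3)}.\qquad∎$$

### E.2 Theorem 4.5

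Equation (1) holds with integration over $w$ alone. Definition 2 and Lemma 4.1 carry over to functions on $[0,1]^d$. An offer design now has the form $S_z=a+\pi F(z,\cdot)$ with $F\in\{0,1\}$.

**Upper bounds.** Define $T:[0,1)^d\to[0,1]^p$ by the rule of Section 3, deleting $x$ and replacing $D$ by $d$. Offer $F=\mathbb 1\{T(w)\in\mathcal H_z\}$. There is no ordering of doses to preserve, so every $p$ is allowed. Appendix A gives $V=Ch^{-2d-d/p}$.

For unrestricted designs, use E.1 with one dose level and one group, so that $b=h^{-d}$. This gives $V=8h^{-2d}$.

In Stage 1, replace the integral by $x_i\psi_Q(w_i)\phi_B(w_i)$. This is again bounded by $Ch^{-d}$ and is nonzero with probability at most $2h^d$. Appendix B therefore applies with $d$ in place of $D$, and balancing its three terms gives both upper bounds.

**Lower bounds.** The argument in D.2 is unchanged. In D.1, take $G_\theta=x\delta\sum_j\theta_jK_j(w)$ with $\delta=c_1h^s$ and $M=h^{-d}$. Then
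$$a_j^{(k)}(z)=\int K_j^kS_z\,dw,\qquad|\mathbf a^{(k)}|^2\le h^d,\qquad|L_kf|^2\le h^d\|f\|_1,$$
where now $L_kf=(\int K_j^kf)_j$.

For every design, $\operatorname{tr}A\le CN_2h^{2s+d}$. For $p$-monotone designs, $\log\det(\mathbf I+A)\le C(N_2h^{2s+d})^{p/(p+1)}$. Comparing these bounds with $h^{-d}/20$ and applying Lemma C.1 gives $\epsilon_{2d}(N_2)$ and $\epsilon_{2d+d/p}(N_2)$, respectively. ∎
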